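\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{lemmaA}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\SP}{\mathcal{S}_{P_0}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{0}}
\DeclareMathOperator{\KSD}{KSD}

\title{A Short Proof of the Minimax Lower Bound\\ of Kernel Stein Discrepancy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Stein discrepancies (KSDs) measure how far a sampling distribution is from a known target. Cribeiro-Ramallo, Aich, Kalinke, Aich, and Szab\'o showed that they cannot be estimated faster than $n^{-1/2}$, using Fourier analysis on $\R^d$ and density perturbations on general domains. We derive both of their theorems from one elementary lemma. KSD is linear along the segment from the target to any other distribution, and one application of the Cauchy--Schwarz inequality shows that two nearby mixtures in the middle of this segment are hard to tell apart. Our bounds hold for every sample size, have explicit constants, and need weaker assumptions.
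\end{abstract}

\section{INTRODUCTION}

Kernel Stein discrepancies \citep{chwialkowski16,liu16} compare a known target $P_0$ with a distribution $P$ that is accessible through $n$ samples. The discrepancy is the norm of the $P$-mean of a Hilbert space-valued feature map whose $P_0$-mean is zero. Under suitable tail conditions, it can be estimated with an error of order $n^{-1/2}$ \citep{kalinke25}.

\citet{cribeiro26a} proved that this order cannot be improved. Their Theorem~1 treats the Langevin-Stein KSD on $\R^d$, by expressing KSD through characteristic functions and Bochner's theorem. Their Theorem~2 treats topological spaces and large $n$, by constructing a perturbed density $1+\epsilon_n\varphi$ with respect to $P_0$. Both proofs then bound a Kullback--Leibler (KL) divergence and invoke the KL form of Le Cam's method. \citet{cribeiro26b} prove the second theorem again by perturbation and extend it to other kernel discrepancies. On $\R^d$ and under moment conditions, \citet{gogolashvili26} identifies how the minimax risk depends on the Stein covariance operator, using fuzzy hypotheses along its eigendirections.

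These arguments all take place near the target, where the alternatives must be designed to have a controlled likelihood ratio. We observe that halfway between the target and another distribution this control is automatic, even if the other distribution is a point mass. This leads to two \textbf{contributions}.
\begin{enumerate}[label=(\roman*)]
\item We prove Theorem~1, Corollary~1, and Theorem~2 of \citet{cribeiro26a} from a single lemma, whose proof is a short computation with finite sums. We use no Fourier analysis, perturbation function, Radon--Nikodym derivative, or KL divergence, and we quote no result of minimax theory.
\item The same proof gives stronger statements. On $\R^d$, the base kernel need not be characteristic and the constant is arbitrary. On general domains, the bound holds for all $n$ and for every Stein kernel that is not identically zero.
\end{enumerate}

The ingredients are known; what we add is the choice of the adversarial pair. The reduction to two hypotheses and the Cauchy--Schwarz step are due to \citet{lecam73}; see also \citet[Lemma~2.3]{tsybakov09} and, for linear functionals on convex classes, \citet{donoho91}. The closest construction we know is that of \citet[Theorem~1]{tolstikhin17}, who mix two point masses with weights near $1/2$ to bound the error of estimating a mean embedding. The linear growth of KSD along a ray from $P_0$ already appears, for density perturbations, in the proof of Theorem~2 of \citet{cribeiro26a}. Contaminations of the target by outliers are used by \citet{liubriol24} to study the robustness of KSD tests.

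Sections~\ref{sec:notations}--\ref{sec:minimax} fix the notations and recall KSD, its plug-in estimator, and the minimax problem. Section~\ref{sec:results} states the results, Section~\ref{sec:sketch} explains the idea, and Appendix~\ref{app:proofs} contains the complete proofs.

\section{NOTATIONS}\label{sec:notations}

For a positive integer $n$, let $[n]=\{1,\dots,n\}$; $|S|$ is the cardinality of $S\subseteq[n]$. The Borel probability measures on a topological space $\X$ form the set $\mathcal M_1^+(\X)$, $\delta_x$ is the point mass at $x$, $P^n$ is the $n$-fold product of $P$, and $A^c$ is the complement of an event $A$. Expectations in Hilbert spaces are Bochner integrals. A kernel $k$ has reproducing kernel Hilbert space $\Hs_k$, with $d$-fold product $\Hs_k^d$. A bounded measurable kernel is characteristic if $P\mapsto\E_P[k(\cdot,X)]$ is injective. The Euclidean norm is $\|\cdot\|_2$, and $\mathcal N(\bz,\mathbf I_d)$ is the standard normal distribution on $\R^d$.

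\section{KERNEL STEIN DISCREPANCY}\label{sec:ksd}

We work in the two settings of \citet{cribeiro26a} and keep their numbering of the assumptions.

\subsection{Langevin-Stein KSD on $\R^d$}

\begin{assumption}[Langevin-Stein KSD]\label{ass:ls}
The base kernel $k$ is twice continuously differentiable on $\R^d\times\R^d$. The target $P_0$ has a positive, continuously differentiable Lebesgue density $p_0$, and $fp_0$ vanishes at infinity for every $f\in\Hs_k$.
\end{assumption}

The Langevin-Stein feature map is
\begin{equation}\label{eq:xi}
\xi_{p_0}(\bx)=\big(\nabla\ln p_0(\bx)\big)\,k(\cdot,\bx)+\nabla_{\bx}k(\cdot,\bx)\in\Hs_k^d ;
\end{equation}
it is well defined and continuous by Lemma~\ref{lem:derivative}. The Langevin-Stein KSD is $\|\E_P[\xi_{p_0}(X)]\|_{\Hs_k^d}$. This is definition \eqref{eq:ksd} below with $\Hs=\Hs_k^d$ and $\Psi_{P_0}=\xi_{p_0}$.

\subsection{General KSD}

\begin{assumption}[General KSD]\label{ass:general}
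The target $P_0\in\mathcal M_1^+(\X)$ comes with a measurable map $\Psi_{P_0}$ from the topological space $\X$ to a Hilbert space $\Hs$, which is $P_0$-integrable with $\E_{P_0}[\Psi_{P_0}(X)]=0$. For the Stein kernel $K_0(x,y)=\langle\Psi_{P_0}(x),\Psi_{P_0}(y)\rangle_{\Hs}$, the space $\Hs_{K_0}$ (equivalently, the closed span of the range of $\Psi_{P_0}$) is separable.
\end{assumption}

The admissible sampling distributions form the convex set
\[
\SP=\big\{P\in\mathcal M_1^+(\X):\E_P\sqrt{K_0(X,X)}<\infty\big\},
\]
which contains $P_0$ and every point mass. For $P\in\SP$,
\begin{equation}\label{eq:ksd}
\KSD(P_0,P)=\big\|\E_P[\Psi_{P_0}(X)]\big\|_{\Hs}=\sqrt{\E_{P\otimes P}[K_0(X,X')]}.
\end{equation}

\section{KSD ESTIMATORS}\label{sec:estimators}

An estimator is a measurable real-valued function $\hat F_n$ of $(X_1,\dots,X_n)\sim P^n$. We write $\hat\Delta_n=|\hat F_n-\KSD(P_0,P)|$ for its error, where $P$ is always the distribution generating the sample.

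Our benchmark is the V-statistic estimator $\hat F_n=\|\frac1n\sum_{i=1}^n\Psi_{P_0}(X_i)\|_{\Hs}$. If $\E_P[K_0(X,X)]<\infty$, the reverse triangle inequality, Jensen's inequality, and independence give the known bound \citep[see][Theorem~1]{gogolashvili26}
\begin{equation}\label{eq:upper}
\big(\E_{P^n}\hat\Delta_n\big)^2\le\E_{P^n}\Big\|\frac1n\sum_{i=1}^n\Psi_{P_0}(X_i)-\E_P[\Psi_{P_0}(X)]\Big\|_{\Hs}^2\le\frac{\E_P[K_0(X,X)]}{n}.
\end{equation}
It plays no role in the lower bounds.

\section{MINIMAX ESTIMATION}\label{sec:minimax}

Let $\mathcal T$ be the set of targets satisfying Assumption~\ref{ass:ls} (for a fixed $k$) or Assumption~\ref{ass:general}, depending on the setting. \citet{cribeiro26a} bound
\begin{equation}\label{eq:minimax}
\inf_{\hat F_n}\sup_{P_0\in\mathcal T}\sup_{P\in\SP}P^n\big(\hat\Delta_n\ge s_n\big)
\end{equation}
from below, for $s_n$ proportional to $n^{-1/2}$. We fix one target $P_0\in\mathcal T$. This can only decrease \eqref{eq:minimax}, so our lower bounds apply to \eqref{eq:minimax} as well. By Markov's inequality, they also carry over to the minimax risk on a class $\mathcal P\subseteq\SP$:
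\begin{equation}\label{eq:markov}
R_n^*(\mathcal P):=\inf_{\hat F_n}\sup_{P\in\mathcal P}\E_{P^n}\hat\Delta_n\ \ge\ s_n\inf_{\hat F_n}\sup_{P\in\mathcal P}P^n\big(\hat\Delta_n\ge s_n\big).
\end{equation}

\section{RESULTS}\label{sec:results}

\subsection{Langevin-Stein KSD}

\begin{assumption}[Translation invariance]\label{ass:translation}
There is a function $\kappa$ with $k(\bx,\by)=\kappa(\bx-\by)$ for all $\bx,\by\in\R^d$.
\end{assumption}

\begin{theorem}[Lower bound for Langevin-Stein KSD]\label{thm:ls}
Let $k$ be a twice continuously differentiable kernel that satisfies Assumption~\ref{ass:translation} and is not identically zero. Then $P_0=\mathcal N(\bz,\mathbf I_d)$ satisfies Assumptions~\ref{ass:ls} and~\ref{ass:general}, and for every $c>0$ and every $n\ge1$,
\[
\inf_{\hat F_n}\sup_{P\in\SP}P^n\Big(\hat\Delta_n\ge\frac{c}{\sqrt n}\Big)\ge\frac14 .
\]
The bound remains true if the supremum is restricted to distributions with a Lebesgue density.
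\end{theorem}

\begin{remark}~
\begin{enumerate}[label=(\roman*)]
\item A characteristic kernel is not identically zero, so this result contains Theorem~1 of \citet{cribeiro26a}.
\item Taking $k(\bx,\by)=e^{-\gamma\|\bx-\by\|_2^2}$ and $c=(4\gamma+1)^{-d/4}/2$ gives their Corollary~1.
\end{enumerate}
\end{remark}

\subsection{General KSD}

\begin{assumption}[Weak validity]\label{ass:valid}
Some $P_0\in\mathcal T$ has the following two properties: $\KSD(P_0,P)>0$ for all $P\in\SP\setminus\{P_0\}$, and there is a bounded continuous $\varphi_0:\X\to\R$ that is not $P_0$-almost surely constant.
\end{assumption}

\begin{theorem}[Lower bound for general KSD]\label{thm:general}
Let $P_0$ satisfy Assumption~\ref{ass:general}. For every $x\in\X$ and every $n\ge1$,
\[
\inf_{\hat F_n}\sup_{P\in\SP}P^n\Big(\hat\Delta_n\ge\frac{B}{\sqrt n}\Big)\ge\frac14,
\qquad\text{where } B=\frac{\sqrt{K_0(x,x)}}{4}.
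\]
If $P_0$ is the target in Assumption~\ref{ass:valid}, then $B>0$ for every $x\in\X$.
\end{theorem}

\begin{remark}~
\begin{enumerate}[label=(\roman*)]
\item This result contains Theorem~2 of \citet{cribeiro26a}, which states that under Assumptions~\ref{ass:general} and~\ref{ass:valid}, \eqref{eq:minimax} has a positive limit inferior for $s_n=B/\sqrt n$ and some $B>0$.
\item Even without Assumption~\ref{ass:valid}, some $x$ gives $B>0$ unless $K_0\equiv0$. In that case KSD is identically zero and there is nothing to estimate.
\end{enumerate}
\end{remark}

Because the constant is explicit, it can be compared with \eqref{eq:upper}.

\begin{corollary}\label{cor:risk}
Let $P_0$ satisfy Assumption~\ref{ass:general}. For all $n\ge1$,
\[
\frac{\sigma}{16\sqrt n}\le R_n^*(\mathcal P)\le\frac{\sigma}{\sqrt n}
\]
holds in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\mathcal P=\SP$ and $\sigma=\sup_{x\in\X}\sqrt{K_0(x,x)}\in[0,\infty]$;
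\item $\mathcal P=\{P:\E_P[K_0(X,X)]\le\sigma^2\}$, where $\sigma=\sqrt{K_0(x,x)}$ for some $x\in\X$ and $P_0\in\mathcal P$.
\end{enumerate}
\end{corollary}

For an unbounded Stein kernel, the risk on the whole of $\SP$ is thus infinite, in line with the classical result of \citet{bahadur56} on estimating a mean. This is why $c$ is arbitrary in Theorem~\ref{thm:ls}. Case~(ii) shows that our argument also gives the rate $n^{-1/2}$ on classes where the V-statistic attains it uniformly.

\section{PROOF SKETCH}\label{sec:sketch}

Both theorems are instances of the following lemma.

\begin{lemma}[Two mixtures]\label{lem:mixture}
Let $P_0$ satisfy Assumption~\ref{ass:general}, let $Q\in\SP$, and put $D=\KSD(P_0,Q)$ and $P_t=(1-t)P_0+tQ\in\SP$ for $t\in[0,1]$. For every $n\ge1$ and every estimator $\hat F_n$, at least one of the two values $t=\frac12\pm\frac1{4\sqrt n}$ satisfies
\[
P_t^n\Big(\big|\hat F_n-\KSD(P_0,P_t)\big|\ge\frac{D}{4\sqrt n}\Big)\ge\frac14 .
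\]
\end{lemma}

One samples from $P_t$ by tossing a coin that shows heads with probability $t$, and drawing from $Q$ on heads and from $P_0$ on tails. Since $\KSD(P_0,P_t)=tD$, estimating KSD amounts to estimating $t$. Near $t=1/2$, this incurs an error of order $n^{-1/2}$ even if the tosses are revealed, whatever $P_0$ and $Q$ are. For Theorem~\ref{thm:ls} we take $Q$ uniform on a small ball, and for Theorem~\ref{thm:general} we take a point mass.

Our adversarial pairs approach $(P_0+Q)/2$ as $n$ grows, while those of \citet{cribeiro26a} approach $P_0$. Their proofs therefore also describe the difficulty near the target, which is not part of their theorems and which we do not address.

\appendix

\section{PROOFS}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:mixture}}

Let $h=1/(4\sqrt n)$, $a=\frac12-h$, and $b=\frac12+h$.

\textbf{Reduction to one event.} As $\Psi_{P_0}$ has mean zero under $P_0$, \eqref{eq:ksd} gives $\KSD(P_0,P_t)=tD$. On the event $A=\{\hat F_n\ge D/2\}$ the estimator misses $aD$ by at least $hD$, and on $A^c$ it misses $bD$ by at least $hD$. It is therefore enough to show that $P_a^n(A)+P_b^n(A^c)\ge\frac12$.

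\textbf{Bounding the sum.} For $S\subseteq[n]$, let $\mu_S$ be the product measure whose $i$-th factor is $Q$ if $i\in S$ and $P_0$ otherwise. Multiplying out $P_a^n=(bP_0+aQ)^n$ and $P_b^n=(aP_0+bQ)^n$ gives
\[
P_a^n=\sum_S u_S\,\mu_S,\qquad P_b^n=\sum_S v_S\,\mu_S,\qquad u_S=a^{|S|}b^{n-|S|},\quad v_S=b^{|S|}a^{n-|S|}.
\]
Since $\mu_S(A)+\mu_S(A^c)=1$,
\[
P_a^n(A)+P_b^n(A^c)\ge\sum_S\min(u_S,v_S)=:m .
\]
Each family of weights sums to $(a+b)^n=1$, so $\sum_S\max(u_S,v_S)=2-m$. Moreover, $u_Sv_S=(ab)^n$ for each of the $2^n$ sets $S$. By the Cauchy--Schwarz and Bernoulli inequalities,
\[
m(2-m)\ge\Big(\sum_S\sqrt{u_Sv_S}\Big)^2=(4ab)^n=\Big(1-\frac1{4n}\Big)^n\ge\frac34 .
\]
Thus $(1-m)^2\le\frac14$, and $m\ge\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:ls}}

\textbf{The target is admissible.} For $P_0=\mathcal N(\bz,\mathbf I_d)$, \eqref{eq:xi} reads $\xi_{p_0}(\bx)=\nabla_{\bx}k(\cdot,\bx)-\bx\,k(\cdot,\bx)$. By Lemma~\ref{lem:derivative} and Assumption~\ref{ass:translation}, the quantities
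\[
\|k(\cdot,\bx)\|_{\Hs_k}^2=\kappa(\bz),\qquad
\|\nabla_{\bx}k(\cdot,\bx)\|_{\Hs_k^d}^2=-\sum_{j=1}^d\partial_j^2\kappa(\bz)=:\beta
\]
do not depend on $\bx$. Hence every $f\in\Hs_k$ is bounded and has a bounded continuous gradient; in particular, Assumption~\ref{ass:ls} holds. Since $\kappa$ is even, $\langle k(\cdot,\bx),\partial_{x_j}k(\cdot,\bx)\rangle_{\Hs_k}=\partial_j\kappa(\bz)=0$, and so
\begin{equation}\label{eq:diagonal}
K_0(\bx,\bx)=\kappa(\bz)\|\bx\|_2^2+\beta .
\end{equation}
The continuous map $\xi_{p_0}$ has separable range, and it is $P_0$-integrable by \eqref{eq:diagonal}. For every $\mathbf f\in\Hs_k^d$, integration by parts against the normal density gives
\[
\big\langle\mathbf f,\E_{P_0}[\xi_{p_0}(X)]\big\rangle_{\Hs_k^d}
=\sum_{j=1}^d\int_{\R^d}\big(\partial_jf_j(\bx)-x_jf_j(\bx)\big)p_0(\bx)\,\mathrm d\bx=0 .
\]
Thus Assumption~\ref{ass:general} holds too.

\textbf{Choice of $Q$.} We have $\kappa(\bz)>0$, as otherwise $k(\cdot,\bx)=0$ for all $\bx$. By \eqref{eq:diagonal}, some $\bx$ satisfies $K_0(\bx,\bx)>16c^2$. By continuity, $K_0>16c^2$ on $U\times U$ for a small ball $U$ around $\bx$. The uniform distribution $Q$ on $U$ belongs to $\SP$, and $\KSD(P_0,Q)\ge4c$ by \eqref{eq:ksd}. Lemma~\ref{lem:mixture} now gives the bound, and every $P_t$ has a Lebesgue density. \qed

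\subsection{Proof of Theorem~\ref{thm:general}}

Apply Lemma~\ref{lem:mixture} with $Q=\delta_x$, for which $D=\sqrt{K_0(x,x)}=4B$. Under Assumption~\ref{ass:valid}, $\varphi_0$ is almost surely constant under $\delta_x$ but not under $P_0$. Hence $\delta_x\ne P_0$, and so $4B=\KSD(P_0,\delta_x)>0$. \qed

\subsection{Proof of Corollary~\ref{cor:risk}}

The upper bounds follow from \eqref{eq:upper}, and are trivial if $\sigma=\infty$. If a convex class $\mathcal P\subseteq\SP$ contains $P_0$ and $\delta_x$, then Lemma~\ref{lem:mixture} and \eqref{eq:markov} give $R_n^*(\mathcal P)\ge\sqrt{K_0(x,x)}/(16\sqrt n)$. This is the lower bound in case~(ii). For case~(i), take the supremum over $x\in\X$. \qed

\section{EXTERNAL STATEMENTS}

We quote one textbook fact. It is already needed to define the Langevin-Stein KSD, and it is not used in Lemma~\ref{lem:mixture} or Theorem~\ref{thm:general}.

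\begin{lemmaA}[Derivatives of the feature map; Lemma~4.34 and Corollary~4.36 of \citealt{steinwart08}]\label{lem:derivative}
Let $k$ be a twice continuously differentiable kernel on $\R^d$, and let $j\in[d]$. The map $\bx\mapsto k(\cdot,\bx)\in\Hs_k$ has a continuous partial derivative $\partial_{x_j}k(\cdot,\bx)\in\Hs_k$. For all $\bx,\by\in\R^d$ and $f\in\Hs_k$,
\[
\big\langle\partial_{x_j}k(\cdot,\bx),\partial_{y_j}k(\cdot,\by)\big\rangle_{\Hs_k}=\partial_{x_j}\partial_{y_j}k(\bx,\by),
\qquad
\partial_jf(\bx)=\big\langle f,\partial_{x_j}k(\cdot,\bx)\big\rangle_{\Hs_k}.
\]
\end{lemmaA}

\end{document}
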